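\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\K}{\mathcal K}
\newcommand{\V}{\mathcal V}
\newcommand{\PP}{\mathcal P}
\newcommand{\ii}{\mathrm i}

\begin{document}

\title{\bf\large Linear Time-Periodic Boundary Feedback for the Global Stabilization of the Chafee--Infante Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that a linear Dirichlet boundary feedback, with smooth time-periodic gains and finitely many integral measurements, stabilizes the equation $y_t-\nu\Delta y=\alpha y-\delta y^3$ on a smooth bounded domain globally and at any prescribed exponential rate, provided that open-loop controls can drive each state arbitrarily close to zero. This assumption is necessary. It holds for all $\nu,\alpha>0$ on an interval controlled at one end, and in any dimension when the whole boundary is controlled. One feedback serves every $\delta>0$ and a given compact set of such pairs $(\nu,\alpha)$. The proof shows that the cubic term rectifies fast oscillations of the boundary data, so that linear feedback can approximate any odd continuous control strategy on a compact set of states. On the interval, the same feedback globally stabilizes the Robin-penalized problem and its semi-discrete finite element approximation, uniformly for all sufficiently small penalty parameters and mesh sizes.
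\end{abstract}

\section{Introduction.}
This paper concerns the Chafee--Infante (CI), or Allen--Cahn, equation under Dirichlet boundary control,
\begin{align}
y_t-\nu\Delta y&=\alpha y-\delta y^3 &&\text{in }(0,\infty)\times\Omega,\label{ci}\\
y=u\ \text{ on }\Gamma,\quad y&=0\ \text{ on }\partial\Omega\setminus\Gamma, &&t>0,\label{bc}\\
y(0,\cdot)&=y_0 &&\text{in }\Omega.\label{ic}
\end{align}
Here $\nu,\alpha,\delta>0$, $\Omega\subset\mathbb R^N$ is a bounded connected open set with $C^\infty$ boundary, and $\Gamma\neq\emptyset$ is relatively open in $\partial\Omega$. The control is to be generated by a \emph{linear feedback}
\begin{align}\label{fb}
u(t,x)=\sum_{j=1}^m r_j(t,x)\int_\Omega\phi_j(x')\,y(t,x')\,dx'.
\end{align}
The gains $r_j$ are smooth and vanish for $x$ outside a compact subset of $\Gamma$, and the sensors $\phi_j\in C^\infty(\overline\Omega)$ vanish on $\partial\Omega$. The model case is $\Omega=(0,1)$, $\Gamma=\{1\}$.

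The CI equation describes phase separation. As $\alpha/\nu$ grows, the zero state acquires more and more unstable modes, and nontrivial equilibria bifurcate from it \cite{CI}. Karafyllis and Krstic \cite{KK} posed the problem of stabilizing it globally by a linear boundary feedback, and observed that such a feedback works for all $\delta>0$ at once. In the model case they proved that the law $u=-r\int_0^1xy\,dx$, with a suitable $r$, succeeds for $\alpha/\nu$ up to about $1.34\pi^2$. Their method allows at most one unstable mode \cite[Example 2.4 and Remark 2.3]{KK}. Kundu and Singh \cite{KS} studied the same law after replacing the Dirichlet condition by the penalized condition $\epsilon y_x(t,1)+y(t,1)=u(t)$, and analyzed its finite element approximation. Their hypotheses require $\alpha<\nu$ and $r^2\le3\epsilon/2$, so that the uncontrolled equation is already stable and the gain vanishes with $\epsilon$.

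For arbitrarily many unstable modes, linear designs \cite{Tr,XXZ} and nonlinear backstepping \cite{VK} give local results. The global results in \cite{KK2,KF} concern nonlinearities with a restricted linear growth bound. Large states can be steered by moving slowly along steady states, as shown by Coron and Tr\'elat \cite{CT}; see also \cite{LXZ,PTZ,RZ}. These strategies depend on the initial state in a strongly nonlinear way. A linear law cannot simply overpower the reaction by a high gain, because the cubic term bounds the interior effect of every boundary control \cite{Ke,Os}. We know of no earlier linear boundary feedback that globally stabilizes \eqref{ci} with more than one unstable mode.

Our contributions are the following.
\begin{itemize}
\item If open-loop controls can drive every state close to zero, then a time-periodic feedback \eqref{fb} stabilizes \eqref{ci}--\eqref{ic} globally at any prescribed exponential rate. This covers all $\nu,\alpha>0$ in the model case and when $\Gamma=\partial\Omega$. The coefficients need not be known exactly (Theorem \ref{main}).
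\item On a compact symmetric set of initial states, the outcome of any odd continuous choice of controls is reproduced, to any accuracy, by a linear feedback without memory (Theorem \ref{real}).
\item In the model case, the same feedback globally stabilizes the penalized problem and the semi-discrete scheme of \cite{KS}. The constants are uniform for small $\epsilon$ and small mesh size $h$, with no relation between the two (Theorem \ref{fem}).
\end{itemize}

The main idea is to let the equation do the nonlinear computations. A boundary value $\tau^{-1/3}\big(b\cos(t/\tau)+c\cos(2t/\tau)\big)$ creates a layer of width $\sqrt\tau$. As $\tau\to0$, the interior feels only a boundary value proportional to $b^2c$. If $b$ and $c$ are linear measurements of the state, a linear feedback has thus acted as a cubic one, and the step can be repeated.

Fast oscillations are the basis of vibrational control, which was applied to parabolic equations in \cite{BH}. Their repeated use to enlarge a class of controls through the nonlinearity is modeled on Agrachev and Sarychev \cite{AS}. Related finite-dimensional results on ensembles and on the approximation of maps are in \cite{AS2,CD}. The conversion of non-crossing trajectories into a time-varying feedback is an idea of Coron \cite{Co}. Section 4 adapts the quasi-static method of \cite{CT} and the use of constant controls in \cite{PTZ,RZ}.

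We use the following notation.
\begin{itemize}
\item $(\cdot,\cdot)$ and $\norm{\cdot}$ are the inner product and norm of $L^2(\Omega)$, and $\norm{\cdot}_\infty$ is the supremum norm.
\item $\varphi>0$ is the first Dirichlet eigenfunction of $-\Delta$, with $\norm{\varphi}=1$. It is comparable to the distance to $\partial\Omega$. The space $X=L^1(\varphi\,dx)$ has the norm $\norm{v}_*=\int_\Omega|v|\varphi\,dx\le\norm{v}$.
\item A \emph{control} is a bounded measurable function on $(0,T)\times\partial\Omega$ that vanishes off $\Gamma$.
\item $e^{t\Delta}$ is the Dirichlet heat semigroup. The solution of the heat equation with zero initial value and boundary value $u$ is $Pu$.
\item A set $\K$ is \emph{symmetric} if $\K=-\K$. The constant $C$ may change from line to line.
\end{itemize}

Section 2 states the main theorem and collects basic estimates. Section 3 shows which control strategies linear feedback can reproduce, and Section 4 constructs the strategy that we need. Section 5 proves the main theorem. Section 6 treats penalization and finite elements.

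\section{Dirichlet Control Problem.}
The change of variables $t\mapsto\nu t$, $y\mapsto\sqrt{\delta/\nu}\,y$ turns \eqref{ci} into
\begin{align}\label{eq}
y_t=\Delta y+f(y),\qquad f(y)=ay-y^3,\qquad a=\alpha/\nu.
\end{align}
The scaling of $y$ leaves \eqref{fb} unchanged. For given $\Omega$ and $\Gamma$, the following assumption depends only on $a$.

\medskip\noindent\textbf{(A1).} For every $y_0\in L^\infty(\Omega)$ and $\eta>0$ there are $T>0$ and a control such that $\norm{y(T)}\le\eta$.
\medskip

Global stabilization by any kind of feedback requires (A1).

\begin{theorem}\label{main}
Let $\gamma>0$, and let $\PP\subset(0,\infty)^2$ be a compact set of pairs $(\nu,\alpha)$, each satisfying {\rm(A1)}. Then there are $T,C>0$ and a linear feedback \eqref{fb} with $T$-periodic gains such that, for all $(\nu,\alpha)\in\PP$, $\delta>0$, $t_0\ge0$ and $y(t_0)\in L^2(\Omega)$, the closed loop solution satisfies
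\[
\norm{y(t)}\le Ce^{-\gamma(t-t_0)}\norm{y(t_0)},\qquad t\ge t_0 .
\]
Assumption {\rm(A1)} holds for all $\nu,\alpha>0$ in each of the cases
\[
\text{\rm(I)}\quad\Omega=(0,1),\ \Gamma=\{1\};\qquad\qquad\text{\rm(II)}\quad\Gamma=\partial\Omega .
\]
\end{theorem}

Unless stated otherwise we work with \eqref{eq} and bounded initial data. For each control there is then a unique bounded solution
\[
y(t)=e^{t\Delta}y_0+Pu(t)+\int_0^te^{(t-s)\Delta}f(y(s))\,ds,
\]
and the comparison principle holds. For $t>0$ the heat kernel is smooth and vanishes on the boundary in each variable, so that
\begin{align}\label{smooth}
|e^{t\Delta}v|\le C(t)\norm{v}_*\varphi .
\end{align}

\begin{lemma}\label{basic}
Let $y$ solve \eqref{eq} with data $(y_0,u)$. Let $\tilde y$ solve it with data $(\tilde y_0,\tilde u)$ and an additional bounded source $\zeta$. Then
\begin{align}
|y-\tilde y|(t)&\le e^{at}\Big(e^{t\Delta}|y_0-\tilde y_0|+P|u-\tilde u|(t)+\int_0^te^{(t-s)\Delta}|\zeta|\,ds\Big),\label{pw}\\
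\norm{(y-\tilde y)(t)}_*&\le e^{at}\Big(\norm{y_0-\tilde y_0}_*+\int_0^t\big(C\norm{u-\tilde u}_{L^1(\partial\Omega)}+\norm{\zeta}_*\big)ds\Big).\label{l1}
\end{align}
Moreover,
\begin{align}
|y(t)|&\le M+t^{-1/2}&&\text{for every $y_0$, if }M\ge\sqrt a\text{ and }|u|\le M,\label{univ}\\
|y(t)|&\le A(M)/\varphi&&\text{for every control, if }|y_0|\le M.\label{ko}
\end{align}
\end{lemma}
\begin{proof}
The difference $y-\tilde y$ solves a linear equation whose potential is at most $a$. Comparison gives \eqref{pw}, and integration against $\varphi$ gives \eqref{l1}. The right-hand side of \eqref{univ} is a supersolution. So is $A/\varphi$ for large $A$, because $(\Delta+a)(1/\varphi)\le C/\varphi^3$.
\end{proof}

A linear feedback is Lipschitz from $X$ to $L^\infty(\partial\Omega)$. By \eqref{l1} and the contraction principle, the closed loop problem has a unique solution. By Gronwall's inequality, \eqref{pw} and \eqref{smooth}, two closed loop solutions satisfy, on bounded time intervals,
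\begin{align}\label{lip}
\norm{(y-\tilde y)(t)}_Z\le C\norm{y_0-\tilde y_0}_Z\quad(Z=X,\ L^2,\ L^\infty),\qquad \norm{y(t)}_\infty\le C(t)\norm{y_0}_*\quad(t>0).
\end{align}
The gains enter these constants only through their supremum. Solutions with $L^2$ data are defined by continuity, so it suffices to prove Theorem \ref{main} for bounded data. Estimates \eqref{pw}, \eqref{l1} and \eqref{lip} also hold without the cubic term.

We use two classical facts about the equation $z_t=\Delta z+qz$ with bounded $q$.
\begin{itemize}
\item \textbf{Backward uniqueness} \cite{LM}. If $z$ has zero boundary values and $z(T)=0$, then $z=0$ on $[0,T]$.
\item \textbf{Approximate controllability} \cite{FPZ}. For each $T>0$, the states $z(T)$ reached from zero by controls are dense in $L^2(\Omega)$.
\end{itemize}

The next lemma is standard local stabilization, as in \cite{Tr}, in the form needed later.

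\begin{lemma}\label{local}
Let $\PP\subset(0,\infty)^2$ be compact, let $\gamma>0$, and consider \eqref{ci} with $\delta=\nu$. There are $\rho_0,C_0>0$ and, for each $D\ge2$, a linear feedback supported in the time interval $(0,D)$ such that, for all $(\nu,\alpha)\in\PP$,
\[
\norm{y_0}_*\le\rho_0\quad\Longrightarrow\quad\norm{y(D)}\le C_0e^{-(\gamma+1)D}\norm{y_0}_* .
\]
\end{lemma}
\begin{proof}
Choose $\lambda$ with $\nu\lambda-\alpha\ge\gamma+2$ on $\PP$. Let $(\lambda_j,\varphi_j)$ be the Dirichlet eigenpairs. For the heat equation $z_t=\Delta z$, the modes with $\lambda_j\le\lambda$ obey
\[
z_j'=-\lambda_jz_j-\int_\Gamma u\,\partial_n\varphi_j .
\]
By Holmgren's theorem, no eigenfunction has a normal derivative that vanishes on $\Gamma$. By the Hautus test, this system is therefore controllable with $u$ in a finite-dimensional subspace of $C_c^\infty(\Gamma)$. Pole placement gives a stationary feedback $u=Kz$ of the form \eqref{fb} under which these modes, $u$ and $u_t$ decay like $e^{-(\lambda+1)t}$. After the harmonic extension of $u$ is subtracted, the higher modes solve a heat equation with zero boundary values and a source decaying at this rate. Hence $\norm{z(t)}\le Ce^{-\lambda t}\norm{z_0}$. By \eqref{lip}, the same holds in $L^\infty$.

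The linearization of \eqref{ci} under $K$ has the solutions $e^{\alpha t}z(\nu t)$. Fix $t_1$ such that its solution operator at time $t_1$ has $L^\infty$ norm at most $\frac12e^{-(\gamma+1)t_1}$ on $\PP$. The cubic term changes the state at time $t_1$ by $O(\norm{y_0}_\infty^3)$. Iterating, we get $\norm{y(t)}_\infty\le Ce^{-(\gamma+1)t}\norm{y_0}_\infty$ for small data. Finally, multiply $K$ by a cutoff in $C_c^\infty(0,D)$ with values in $[0,1]$ that equals $1$ on $[1,D-1]$, and use \eqref{lip} on the two end intervals.
\end{proof}

\section{Realization of Control Strategies by Linear Feedback.}
In this section we first reproduce nonlinear feedback laws by linear ones, and then strategies that remember the initial state. Assumption (A1) is not used.

\subsection{Rectification.}

\begin{lemma}\label{rect}
Let $b_0$ and $b_l,c_l$, $1\le l\le n$, be controls of norm at most $B$ in $W^{1,\infty}(0,T;C^2(\partial\Omega))$. Let $\norm{y_0}_\infty\le B$, $\omega_l=5^l$ and $0<\tau\le1$. Let $y^\tau$ and $v$ be the solutions starting from $y_0$ with the respective controls
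\[
u^\tau=b_0+\tau^{-1/3}\sum_{l=1}^n\Big(b_l\cos\frac{\omega_lt}{\tau}+c_l\cos\frac{2\omega_lt}{\tau}\Big),\qquad
\bar u=b_0-\frac{\sqrt2}{12}\sum_{l=1}^n\frac{b_l^2c_l}{\omega_l}.
\]
Then $\norm{y^\tau(t)-v(t)}_*\le C\tau^{1/6}$ on $[0,T]$, where $C$ depends only on $\Omega,a,T,n,B$.
\end{lemma}
\begin{proof}
Extend $b_l,c_l$ to $\overline\Omega$ by a fixed bounded linear operator $C^2(\partial\Omega)\to C^2(\overline\Omega)$. For $\theta\in\mathbb R$ and $\xi\ge0$, put $E_\omega=\exp(\ii\omega\theta-e^{\ii\pi/4}\sqrt\omega\,\xi)$ and
\[
W(t,x,\theta,\xi)=\sum_l\big(b_l\operatorname{Re}E_{\omega_l}+c_l\operatorname{Re}E_{2\omega_l}\big).
\]
Then $W_\theta=W_{\xi\xi}$. Write $W^3$ as a finite sum $\sum_jw_j(t,x,\xi)e^{\ii j\theta}$. The only relations $\omega+\omega'=\omega''$ among the frequencies $\omega_l,2\omega_l$ are $\omega_l+\omega_l=2\omega_l$. Consequently,
\[
w_0=\frac34\sum_lb_l^2c_l\operatorname{Re}e^{-\kappa\sqrt{\omega_l}\,\xi},\qquad\kappa=2e^{\ii\pi/4}+\sqrt2\,e^{-\ii\pi/4}.
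\]
For $j\ne0$, let $Z_j$ be the decaying solution of $\ii jZ_j-\partial_\xi^2Z_j=-w_j$ that vanishes at $\xi=0$. Let $Z_0=\int_\xi^\infty(s-\xi)w_0(t,x,s)\,ds$. The real function $Z=\sum_jZ_je^{\ii j\theta}$ satisfies $Z_\theta-Z_{\xi\xi}=-W^3$. Since $\kappa^2=4\sqrt2+2\ii$, we have $\operatorname{Re}\kappa^{-2}=\sqrt2/9$, and so
\[
Z|_{\xi=0}=\frac{\sqrt2}{12}\sum_l\frac{b_l^2c_l}{\omega_l}.
\]
The functions $W$, $Z$ and their derivatives used below decay exponentially in $\xi$.

Let $d\in C^\infty(\overline\Omega)$ be positive in $\Omega$ and equal to the distance to $\partial\Omega$ near $\partial\Omega$. Substitute $\theta=t/\tau$ and $\xi=d(x)/\sqrt\tau$, and set
\[
\tilde y=v+\tau^{-1/3}W+Z .
\]
The boundary value of $\tilde y$ is exactly $u^\tau$. The chain rule and the bound $|1-|\nabla d|^2|\le Cd=C\sqrt\tau\,\xi$ give, for some $c>0$,
\[
(\partial_t-\Delta)(\tau^{-1/3}W+Z)=-\tau^{-1}W^3+O(\tau^{-5/6}e^{-c\xi}).
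\]
Since $v$ is bounded independently of $\tau$,
\[
f(\tilde y)-f(v)=-\tau^{-1}W^3+O(\tau^{-2/3}e^{-c\xi}).
\]
Thus $\tilde y$ solves \eqref{eq} with a source of size $O(\tau^{-5/6}e^{-c\xi})$. As $\varphi\le Cd$, we have $\|e^{-cd/\sqrt\tau}\|_*\le C\tau$. The source is therefore $O(\tau^{1/6})$ in $X$, and $\norm{\tilde y-v}_*\le C\tau^{2/3}$ at all times. Estimate \eqref{l1}, applied to $y^\tau$ and $\tilde y$, finishes the proof.
\end{proof}

An \emph{odd law} on $[0,T]$ is a feedback
\[
u(t,x)=F(t,x,\Pi y(t)),\qquad\Pi y=\big((y,\phi_1),\dots,(y,\phi_m)\big),\qquad\phi_j\in C_c^\infty(\Omega).
\]
Here $F(t,x,z)$ is odd in $z$ and vanishes for $x$ outside a compact subset of $\Gamma$. It is smooth in $(t,x,z)$ on each closed interval of some finite partition of $[0,T]$.

We have $\frac d{dt}(y,\phi_j)=(y,\Delta\phi_j)+(f(y),\phi_j)$. So \eqref{ko} shows that, for $\norm{y_0}_\infty\le M$,
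\begin{align}\label{meas}
|\Pi y(t)|+\Big|\frac d{dt}\Pi y(t)\Big|\le R,\qquad\text{with $R$ independent of the control.}
\end{align}
In particular, $F$ may be cut off for $|z|>R$, and the closed loop problem is well posed as before.

\begin{lemma}\label{law}
Let an odd law on $[0,T]$ and $M,\eta>0$ be given. There is a linear feedback supported in $(0,T)$ such that the two closed loop solutions from any $y_0$ with $\norm{y_0}_\infty\le M$ stay within distance $\eta$ in $X$ on $[0,T]$.
\end{lemma}
\begin{proof}
Let $y^F$ denote the solution under the law $F$. If $G$ is another law with the same $\Pi$, then \eqref{l1} and Gronwall's inequality give
\[
\sup_{[0,T]}\norm{y^F-y^G}_*\le C(F)\int_0^T\sup_{x,\,|z|\le R}|F-G|\,dt .
\]
Approximate $F$ by Bernstein polynomials in $z$, take the odd part, and cut off near the partition times. We may thus assume that $F$ is an odd polynomial in $z$ with coefficients in $C_c^\infty((0,T)\times\Gamma)$. We argue by induction on its degree. A law of degree one is a linear feedback.

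If the degree is at least three, the identity $4z_iz_j=(z_i+z_j)^2-(z_i-z_j)^2$ allows us to write
\[
F=F_0+\sum_{l=1}^n\big(\chi\,\ell_l(z)\big)^2Q_l .
\]
Here $F_0$ and $\ell_l$ are linear in $z$, the $Q_l$ are odd polynomial laws of lower degree than $F$, and $\chi\in C_c^\infty((0,T)\times\Gamma)$ equals $1$ on the supports of the coefficients. The law
\[
F^\tau=F_0+\tau^{-1/3}\sum_l\Big(\chi\,\ell_l\cos\frac{\omega_lt}\tau-6\sqrt2\,\omega_lQ_l\cos\frac{2\omega_lt}\tau\Big)
\]
is of the same type as $F$ and has lower degree. Let $y^\tau$ be its closed loop solution.

Evaluate $F_0$, $\chi\ell_l$ and $-6\sqrt2\,\omega_lQ_l$ at $z=\Pi y^\tau(t)$. By \eqref{meas}, the resulting amplitudes satisfy the hypothesis of Lemma \ref{rect} with $B$ independent of $\tau$ and $y_0$. The corresponding control $\bar u$ is $F(t,x,\Pi y^\tau(t))$. Lemma \ref{rect} and \eqref{l1} yield
\[
\norm{(y^\tau-y^F)(t)}_*\le C\tau^{1/6}+C\int_0^t\norm{y^\tau-y^F}_*ds .
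\]
By Gronwall's inequality we can fix $\tau$ so that the left side is at most $\eta/2$. Now apply the induction hypothesis to $F^\tau$, with accuracy $\eta/2$.
\end{proof}

\subsection{Memory.}
In this subsection, $\K$ is a symmetric set that is compact in $X$ and bounded in $L^\infty(\Omega)$. An odd law sees only the present state. The next lemma shows that it can nevertheless hold a value, by reading that value back near the boundary and rounding it.

\begin{lemma}\label{hold}
Let $E\subset C_c^\infty(\Gamma)$ be a finite-dimensional space, and let $\Theta:\K\to E$ be odd and continuous. For all $T>0$ and $\eta\in(0,1)$ there is an odd law whose closed loop control, from any $y_0=p\in\K$, satisfies $\norm{u(t)-\Theta(p)}_\infty\le C(E)\eta$ on $[0,T]$.
\end{lemma}
\begin{proof}
Choose a basis $(g_i)$ of $E$ and points $x_i\in\Gamma$ such that $g_i(x_j)$ is $1$ for $i=j$ and $0$ otherwise. Write $\Theta=\sum\Theta_ig_i$ and $u=\sum c_i(t)g_i$. Put $B=2+\max_{i,p}|\Theta_i(p)|$.

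The functionals $(\cdot,\phi)$ with $\phi\in C_c^\infty(\Omega)$ separate the points of $\K$. By the Stone--Weierstrass theorem there are a measurement map $\Pi$ and odd polynomials $G_i$ with $|G_i(\Pi p)-\Theta_i(p)|\le\eta/2$ on $\K$. On $[0,\sigma)$ we use $c_i=G_i(\Pi y)$. By \eqref{meas}, we can fix $\sigma\in(0,T)$ so that $|c_i(t)-\Theta_i(p)|\le\eta$ there.

We claim that $x_i$ has a neighborhood $O_i$ with the following property. Let $p\in\K$, $t\in[\sigma,T]$ and $|m^\pm|\le B$. If $|c_j|\le B$ for all $j$ and $m^-\le c_i\le m^+$ on $[0,t)$, then
\begin{align}\label{read}
m^--\eta/8\le y(t,\cdot)\le m^++\eta/8\qquad\text{in }O_i\cap\Omega .
\end{align}
Indeed, $y$ is then bounded by a fixed constant. By \eqref{smooth} and $\int_0^\infty e^{s\Delta}1\,ds\le C\varphi$, we have $|y(t)-Pu(t)|\le C\varphi$. Also $u\le m^++C|x-x_i|$ on $\partial\Omega$, so that
\[
Pu\le m^+P1+C\,P|\cdot-x_i| .
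\]
As $x\to x_i$, we have $P1\to1$ and $P|\cdot-x_i|\to0$, uniformly for $t\ge\sigma$. This proves the upper bound in \eqref{read}, and the lower bound is symmetric.

Take $\psi_i\in C_c^\infty(O_i\cap\Omega)$ with $\psi_i\ge0$ and $\int\psi_i=1$. Take a smooth odd nondecreasing function $\mathsf s$ that equals $j\eta$ on $[j\eta-\eta/4,\,j\eta+\eta/4]$ for each $j\in\mathbb Z$. On $[\sigma,T]$ we use
\[
c_i(t)=\mathsf s\big((y(t),\psi_i)\big).
\]
Given $p$, choose $m_i^\pm\in\eta\mathbb Z$ with $\eta\le\pm(m_i^\pm-\Theta_i(p))\le2\eta$. Let $t^*\ge\sigma$ be the largest time such that $c_i\in[m_i^-,m_i^+]$ on $[0,t^*)$ for all $i$. Suppose that $t^*<T$. By \eqref{read} and continuity, $(y,\psi_i)$ lies in $[m_i^--\eta/4,\,m_i^++\eta/4]$ at $t^*$ and slightly beyond. The function $\mathsf s$ maps this interval into $[m_i^-,m_i^+]$, a contradiction. Hence $t^*=T$, and $|c_i-\Theta_i(p)|\le2\eta$ throughout.
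\end{proof}

\begin{theorem}\label{real}
Let $\K$ be symmetric, compact in $X$ and bounded in $L^\infty(\Omega)$. Let $U$ be an odd map from $\K$ to the controls on $(0,T)$, continuous into $L^1((0,T)\times\partial\Omega)$. Denote by $Y(t,p)$ the solution with initial value $p$ and control $U(p)$. For each $\eta>0$ there is a linear feedback supported in $(0,T)$ whose closed loop solution from any $p\in\K$ satisfies
\[
\norm{y(T)-Y(T,p)}_*\le\eta .
\]
\end{theorem}
\begin{proof}
Step functions of time with values in $C_c^\infty(\Gamma)$ are dense in $L^1((0,T)\times\Gamma)$. Use a finite partition of unity on $\K$ and take the odd part. By \eqref{l1}, we may then assume that
\[
U(p)=U_i(p)\quad\text{on }(t_{i-1},t_i],\qquad0=t_0<\dots<t_n=T,
\]
where the $U_i$ are odd continuous maps into a finite-dimensional space $E\subset C_c^\infty(\Gamma)$.

The maps $Y_i=Y(t_i,\cdot)$ are odd and continuous. They are also injective. Indeed, the difference $z=Y(\cdot,p)-Y(\cdot,p')$ solves a linear equation with bounded potential. On $(t_{i-1},t_i]$ its boundary value is smooth and independent of time, so $z(t_i)$ is continuous up to the boundary. If $z(t_i)=0$, that boundary value is zero, and backward uniqueness gives $z(t_{i-1})=0$. Repeating the argument, we get $p=p'$.

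It follows that $\Theta^i=U_i\circ Y_{i-1}^{-1}$ is odd and continuous on $Y_{i-1}(\K)$. This set is symmetric, compact in $X$ and bounded in $L^\infty$. Let $\eta_i>0$. Lemmas \ref{hold} and \ref{law}, with \eqref{l1}, give a linear feedback supported in $(t_{i-1},t_i)$ whose solution map $\Phi_i$ satisfies
\[
\norm{\Phi_i(Y_{i-1}(p))-Y_i(p)}_*\le\eta_i,\qquad p\in\K .
\]
By \eqref{lip}, $\Phi_i$ has a global Lipschitz constant $\Lambda_i$ in $X$. Therefore
\[
\norm{\Phi_n\circ\dots\circ\Phi_1(p)-Y_n(p)}_*\le\sum_{i=1}^n\eta_i\Lambda_{i+1}\cdots\Lambda_n .
\]
We construct the feedbacks in the order $i=n,n-1,\dots,1$, choosing $\eta_i$ so that each term is at most $\eta/n$.
\end{proof}

\section{An Odd Continuous Steering Strategy.}
A linear closed loop commutes with $y\mapsto-y$, which is why Theorem \ref{real} concerns odd strategies. We now construct an odd continuous strategy that steers a compact set close to zero. Throughout this section we assume (A1), or (I), or (II).

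\begin{lemma}\label{sync}
There are $g\in C_c^\infty(\Gamma)$ and a steady state $v_*$ with boundary value $g$ such that, under the constant control $g$, $\norm{y(t)-v_*}_\infty\to0$ uniformly in $y_0$.
\end{lemma}
\begin{proof}
Given $g$, let $M=\max\{\sqrt a,\norm{g}_\infty\}$. The solutions starting from $\pm(M+1)$ are monotone in time. They converge uniformly to the greatest steady state $\bar v$ and to the least one. By \eqref{univ}, they enclose $y(1+\cdot)$ for every solution $y$. It thus suffices to find $g$ for which the steady state $v$ is unique.

In case (I), take $g=\sqrt a$. Then $v_x^2=\frac12(a-v^2)^2+c$, where $c=v_x(1)^2$. We have $c>0$ because $v$ is not constant. Hence $v$ is increasing and
\[
\int_0^{\sqrt a}\big(\tfrac12(a-s^2)^2+c\big)^{-1/2}ds=1 .
\]
This determines $c$, and then $v$.

In case (II), take $g=\sqrt a$ again. The maximum principle gives $-\sqrt a<\min v$ and $v\le\sqrt a$. The planar steady states $\sqrt a\tanh(\sqrt{a/2}\,(x_1+s))$ lie below $v$ for very negative $s$, and strictly below it on $\partial\Omega$ for all $s$. By the strong maximum principle they never touch $v$ as $s$ increases. Hence $v\equiv\sqrt a$.

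Now assume (A1). Fix a nonzero $g_0\ge0$ in $C_c^\infty(\Gamma)$. By Hopf's lemma, the solution from zero with control $g_0$ is at least $c\varphi$ at time $1$, with $c>0$. By \eqref{pw} and \eqref{smooth}, the same control makes every state of small $X$ norm nonnegative. Together with (A1), this shows that some control takes the constant $-\sqrt a$ to a nonnegative state. By \eqref{l1}, we may take this control to vanish outside a compact subset of $\Gamma$. It is then bounded above by some $g\ge0$ in $C_c^\infty(\Gamma)$, with $g\neq0$.

Each steady state $v$ with boundary value $g$ satisfies $v\ge-\sqrt a$. By comparison, $v\ge0$, and hence $v>0$ in $\Omega$. Since $\bar v\ge v$, Green's formula gives
\[
0\le\int_\Omega v\bar v(\bar v^2-v^2)\,dx=\int_{\partial\Omega}g\,\partial_n(\bar v-v)\le0 .
\]
So $v=\bar v$.
\end{proof}

Let $\V$ be the set of steady states with boundary value $sg$ for some $s\in[-1,1]$. It is symmetric. By the maximum principle and elliptic regularity, it is compact in $C(\overline\Omega)$.

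\begin{lemma}\label{path}
For each $\eta>0$ there is an odd continuous path $w:[-1,1]\to C(\overline\Omega)$ with $w(1)=v_*$ such that each $w(s)$ is within distance $\eta$ of $\V$ and has a multiple of $g$ as its boundary value.
\end{lemma}
\begin{proof}
Let $G$ be the harmonic extension of $g$, and let $\mathcal S$ be the zero set of
\[
H(s,v)=v-sG-(-\Delta)^{-1}f(v)\qquad\text{in }[-1,1]\times C(\overline\Omega).
\]
It is compact and symmetric, and its only point with $s=1$ is $(1,v_*)$. We claim that $(0,0)$ and $(1,v_*)$ lie in the same component of $\mathcal S$.

Otherwise, some open and closed subset $\mathcal S_0$ of $\mathcal S$ contains $(0,0)$ but not $(1,v_*)$. Replacing it by $\mathcal S_0\cap(-\mathcal S_0)$, we may assume that it is symmetric. Take a bounded symmetric open neighborhood $O$ of $\mathcal S_0$ with $\overline O\cap\mathcal S=\mathcal S_0$. The Leray--Schauder degree of $H(s,\cdot)$ on the slice $O_s$ is independent of $s$. It is zero at $s=1$. At $s=0$ the map is odd and $O_0$ is a symmetric neighborhood of zero, so the degree is odd by Borsuk's theorem \cite{De}. This contradiction proves the claim.

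Consequently, $0$ and $v_*$ are joined by a finite chain in $\V$ with steps shorter than $\eta$. Interpolate it linearly and extend it as an odd function.
\end{proof}

\begin{lemma}\label{steer}
Let $\K\subset C(\overline\Omega)$ be compact and symmetric, and let $\rho>0$. There are $T>0$ and a map $U$ as in Theorem \ref{real} with $\norm{Y(T,p)}_\infty\le\rho$ for all $p\in\K$.
\end{lemma}
\begin{proof}
All distances in this proof are measured in $L^\infty$.

\emph{Step 1: contraction near $\V$.} For $v\in\V$, consider $z_t=\Delta z+f'(v)z$. Its free solution at time $\frac12$ has an eigenfunction expansion $\sum_je^{-\mu_j/2}(z_0,e_j)e_j$, where $\mu_j\to\infty$. By approximate controllability, choose controls $u_j$ on $(0,\frac12)$ that steer zero close to $-e^{-\mu_j/2}e_j$. Extend them by zero to $(0,1)$. A finite sum $Lz_0=\sum_j(z_0,e_j)u_j$ then makes the map $z_0\mapsto z(\frac12)$ as small in $L^2$ operator norm as we wish. By smoothing on $(\frac12,1)$, we can arrange that $\norm{z(1)}_\infty\le\frac18\norm{z_0}_\infty$.

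The same $L$ gives the bound $\frac14$ for nearby $v$, and this bound is preserved under convex combinations of operators $L$. A finite Lipschitz partition of unity therefore gives a bounded Lipschitz family $L_w$, $w\in C(\overline\Omega)$, which achieves the bound $\frac14$ for all $w\in\V$. Since $f'$ is even, we may replace $L_w$ by $\frac12(L_w+L_{-w})$.

Let $w$ have a multiple of $g$ as its boundary value. A \emph{step from $p$ towards $w$} applies the control $w|_{\partial\Omega}+L_w(p-w)$ for unit time. Its end state $\Phi(w,p)$ is odd in $(w,p)$. By \eqref{pw}, it is Lipschitz on bounded sets. For $v\in\V$ and $\norm{p-v}_\infty\le1$, linearization gives
\[
\norm{\Phi(v,p)-v}_\infty\le\tfrac14\norm{p-v}_\infty+C\norm{p-v}_\infty^2 .
\]
Decrease $\rho$ so that the right side is at most $\frac12\norm{p-v}_\infty$ when $\norm{p-v}_\infty\le3\rho$. If $w$ is within $\eta\le\rho$ of $\V$ and $\norm{p-w}_\infty\le2\rho$, it follows that
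\begin{align}\label{step}
\norm{\Phi(w,p)-w}_\infty\le\tfrac12\norm{p-w}_\infty+C\eta ,
\end{align}
with $C$ independent of $\eta$.

\emph{Step 2: excursions.} By Lemma \ref{sync}, fix a time $T_*$ at which every solution with control $g$ is within $\rho$ of $v_*$. Let $\eta$ be small, and take the path $w$ of Lemma \ref{path}. Then take $n$ so large that $2^{-n}\rho\le\eta$ and that $w$ varies by at most $\eta$ on intervals of length $1/n$. For $\beta\in[-1,1]$, the \emph{excursion} $\Sigma_\beta$ has three stages.
\begin{enumerate}
\item Make $n$ steps, towards $w(\beta i/n)$ for $i=1,\dots,n$.
\item Apply the constant control $w(\beta)|_{\partial\Omega}$ for the time $T_*$.
\item Make $n$ steps, towards $w(\beta i/n)$ for $i=n-1,\dots,0$.
\end{enumerate}
The excursion is defined for every bounded initial state $p$. Its control and its end state are odd continuous functions of $(\beta,p)$.

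Suppose that stage 1 or 3 begins within $\rho$ of its starting point on the path. By \eqref{step}, the successive distances to the targets satisfy $d_i\le\frac12(d_{i-1}+\eta)+C\eta$. For small $\eta$ they remain at most $\rho$, and $d_n\le C\eta$. Suppose next that stage 2 begins within $C\eta$ of $w(\beta)$. Comparing with a nearby element of $\V$ by \eqref{pw}, we see that it ends within $Ce^{aT_*}\eta$ of $w(\beta)$. We fix $\eta$ so that this is at most $\rho$. Finally, if $\beta=\pm1$, stage 2 ends within $\rho$ of $w(\pm1)=\pm v_*$, whatever the state at its beginning. Writing $B_\rho=\{\norm{p}_\infty\le\rho\}$, we have proved:
\begin{itemize}
\item[(a)] every $\Sigma_\beta$ maps $B_\rho$ into $B_\rho$;
\item[(b)] $\Sigma_1$ and $\Sigma_{-1}$ map every bounded state into $B_\rho$.
\end{itemize}

\emph{Step 3: the strategy.} By equicontinuity, there are points $x_1,\dots,x_J$ such that each $p\in\K\setminus B_\rho$ satisfies $|p(x_j)|\ge\rho/2$ for some $j$. Set
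\[
\beta_j(p)=\max\{-1,\min\{1,2p(x_j)/\rho\}\}.
\]
Let $U(p)$ be the control obtained by performing $\Sigma_{\beta_1(p)},\dots,\Sigma_{\beta_J(p)}$ in succession, starting from $p$. It is odd and continuous in $p$. If $p\in B_\rho$, the final state lies in $B_\rho$ by (a). Otherwise some $\beta_j(p)$ equals $\pm1$. Then (b) applies to that excursion, and (a) applies to all later ones.
\end{proof}

\section{Stabilization.}
We now combine the results of Sections 3 and 4 with the local feedback.

\begin{proof}[Proof of Theorem \ref{main}]
We prove the decay estimate assuming (A1) on $\PP$, or (I), or (II). In the last two cases, (A1) then follows from the estimate. By scaling, we may take $\delta=\nu$. Let $\rho_0$ and $C_0$ be as in Lemma \ref{local}.

\emph{Step 1: entering a small ball.} Fix $(\nu_0,\alpha_0)\in\PP$, and consider \eqref{eq} with $a_0=\alpha_0/\nu_0$. Let $\K$ be the closure in $C(\overline\Omega)$ of all states reached after unit time with $u=0$. It is symmetric, and it is compact by \eqref{univ} and parabolic regularity. Let $\eta>0$. Lemma \ref{steer} and Theorem \ref{real}, applied from time $2$ on, give $T_0>2$ and a linear feedback with gains $r_j$ supported in $(2,T_0)$ such that
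\[
\norm{y(T_0)}_*\le\eta\qquad\text{for every closed loop solution on }[1,T_0].
\]

In the time variable of \eqref{ci}, use the gains $r_j(\nu_0t,x)$ on $[0,(T_0+1)/\nu_0]$. Let $(\nu,\alpha)$ be close to $(\nu_0,\alpha_0)$. In its own normalized time $s=\nu t$, this equation has the gains $r_j(\nu_0s/\nu,x)$. They are uniformly close to $r_j$ and are supported in $(1,T_0)$. The final time lies in $[T_0,T_0+2]$. By \eqref{univ}, the state at $s=1$ is bounded by $\sqrt a+1$.

Compare with the solution for $(\nu_0,\alpha_0)$ issuing from that state, and treat $(a-a_0)y$ as a source. By \eqref{l1} and Gronwall's inequality, the final state has $X$ norm at most $2e^{2a}\eta$, for all initial data and all $(\nu,\alpha)$ in a neighborhood of $(\nu_0,\alpha_0)$. We choose $\eta$ so that this bound is at most $\rho_0$ for $a\le a_0+1$.

\emph{Step 2: unknown coefficients.} By compactness, there are finitely many such feedbacks $K_1,\dots,K_J$, each on its own time interval, with the following property. For each $(\nu,\alpha)\in\PP$, one of them maps every state into the ball $\mathcal B=\{\norm{y}_*\le\rho_0\}$. By \eqref{lip}, their solution maps have a common Lipschitz constant $\Lambda$ in $X$, uniformly on $\PP$, and they fix zero. Choose $D\ge2$ with $C_0\Lambda e^{-(\gamma+1)D}\le1$. The feedback of Lemma \ref{local} of length $D$, followed by any $K_j$, then maps $\mathcal B$ into itself.

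Set $u=0$ on $[0,1]$. Then apply $K_1,\dots,K_J$ in turn, separated by the feedback of Lemma \ref{local} of length $D$. At the time $T_1$ when this ends,
\[
\norm{y(T_1)}_*\le\min\{\rho_0,\ C\norm{y(1)}\}\qquad\text{for all }(\nu,\alpha)\in\PP .
\]

\emph{Step 3: contraction over a period.} Append the feedback of Lemma \ref{local} of length $D'$, and put $T=T_1+D'$. Then $\norm{y(T)}\le Ce^{-(\gamma+1)D'}\norm{y(1)}$, with $C$ independent of $D'$. For large $D'$ we obtain
\begin{align}\label{period}
\norm{y(T)}\le\tfrac12e^{-\alpha-\gamma T}\norm{y(1)}\qquad\text{for every closed loop solution on }[1,T].
\end{align}
Since $\norm{y(1)}\le e^\alpha\norm{y_0}$, it follows that $\norm{y(T)}\le e^{-\gamma T}\norm{y_0}$.

The gains vanish near every junction time, so their $T$-periodic extension is smooth. Only finitely many sensors have been used. Iterating over complete periods, and using \eqref{lip} on the two incomplete ones, we obtain the theorem.
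\end{proof}

\begin{remark}
The proof uses compactness and nested high frequencies. It gives no useful bound on the period, the gains or the number of sensors. It also leaves open whether some linear feedback with time-independent gains is globally stabilizing for large $\alpha/\nu$.
\end{remark}

\section{Penalized Control Problem and Finite Element Approximation.}
In this section we consider case (I). We write the feedback constructed in Section 5 as $u=(k(t),y)$, where $k=\sum_jr_j(t)\phi_j(x)$. The penalized problem replaces $y(t,1)=u(t)$ by
\[
\epsilon y_x(t,1)+y(t,1)=(k(t),y(t)).
\]
Let $S_0=\{\chi\in H^1(0,1):\chi(0)=0\}$. For $h>0$, let $S_h\subset S_0$ consist of the continuous piecewise linear functions on any partition of mesh size $h$. As in \cite{KS}, we seek $Y(t)\in S_h$ such that
\begin{align}\label{scheme}
(Y_t,\chi)+\nu(Y_x,\chi_x)+\frac\nu\epsilon\big(Y(t,1)-(k,Y)\big)\chi(1)+\delta(Y^3,\chi)=\alpha(Y,\chi),\qquad\chi\in S_h .
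\end{align}
For $h=0$ this is the penalized problem itself. For fixed $\epsilon$, the choice $\chi=Y$ gives
\[
\frac d{dt}\norm{Y}^2+2\nu\norm{Y_x}^2+2\delta\norm{Y}_{L^4}^4\le C(\epsilon)\norm{Y}^2 .
\]
Hence the discrete solutions are global. By the usual Galerkin argument, they converge as $h\to0$ to the unique solution for $h=0$, provided that the initial data converge in $L^2$.

\begin{theorem}\label{fem}
In case {\rm(I)}, let $\PP\subset(0,\infty)^2$ be compact, let $\gamma>0$, and let $k$ be as above. There are $\epsilon_0,h_0,C>0$ such that, for all $(\nu,\alpha)\in\PP$, $\delta>0$, $0<\epsilon\le\epsilon_0$, $0\le h\le h_0$ and $Y(0)\in S_h$, the solution of \eqref{scheme} satisfies
\[
\norm{Y(t)}\le Ce^{-\gamma t}\norm{Y(0)},\qquad t\ge0 .
\]
\end{theorem}
\begin{proof}
It suffices to treat $h>0$ and $\delta=\nu$. We write the proof for $\nu=1$, since $\nu$ enters only as a factor in a compact interval. Put
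\[
\mu=\min\{1,\norm{Y(0)}\},\qquad|V|_\epsilon^2=\norm{V_x}^2+\epsilon^{-1}V(1)^2 .
\]
All constants below are independent of $\epsilon$, $h$ and $Y(0)$.

\emph{Step 1: the interval $[0,1]$, where $k=0$.} Taking $\chi=Y$ gives
\[
\tfrac12\tfrac d{dt}\norm{Y}^2+|Y|_\epsilon^2+\norm{Y}_{L^4}^4=\alpha\norm{Y}^2 .
\]
Since $\norm{Y}\le\norm{Y}_{L^4}$, we get
\[
\norm{Y(t)}\le\min\{e^{\alpha t}\norm{Y(0)},\ \sqrt\alpha+t^{-1/2}\}.
\]
Thus $\norm{Y}\le C\mu$ on $[\frac12,1]$, and the integral of $\mathcal E=\frac12|Y|_\epsilon^2+\frac14\norm{Y}_{L^4}^4$ over this interval is at most $C\mu^2$. Taking $\chi=Y_t$ gives $\mathcal E'\le C\mu^2$ there. Hence $|Y|_\epsilon\le C\mu$ at $t=1$.

Let $y$ be the Dirichlet closed loop solution on $[1,T]$ that equals $Y$ at $t=1$. By \eqref{lip}, $\norm{y}_\infty\le C_1\mu$. Let $[1,t^*]\subset[1,T]$ be the largest interval on which $\norm{Y}\le C_1+1$.

\emph{Step 2: an energy estimate on $[1,t^*]$.} Fix a smooth $\psi$ with $\psi(0)=0$, $\psi(1)=1$, $\psi'(1)=0$ and $\norm{\psi}\sup_t\norm{k}\le\frac18$. Let $I_h$ be the nodal interpolant and $\psi_h=I_h\psi$. For small $h$ we have $\norm{\psi_h}\norm{k}\le\frac14$. Set
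\[
V=Y-(k,Y)\psi_h .
\]
Then $\norm{Y}\le\frac43\norm{V}$, and so $\norm{Y}_{H^1}\le C|V|_\epsilon$. For $\chi\in S_h$ we have $(\psi_h',\chi_x)=(\psi',\chi_x)=-(\psi'',\chi)$. Therefore \eqref{scheme} becomes
\[
(Y_t,\chi)+(V_x,\chi_x)+\epsilon^{-1}V(t,1)\chi(1)=\big(f(Y)+(k,Y)\psi'',\chi\big).
\]
Choose $\chi=V_t$. We use the two bounds
\[
\norm{V_t-Y_t}\le\tfrac14\norm{Y_t}+C\norm{Y},\qquad\norm{Y^3}\le2\norm{Y}^2\norm{Y_x}\le C|V|_\epsilon .
\]
Young's inequality then gives $\frac d{dt}|V|_\epsilon^2+\norm{Y_t}^2\le C|V|_\epsilon^2$. Since $V=Y$ at $t=1$,
\begin{align}\label{en}
\sup_{[1,t^*]}|V|_\epsilon^2+\int_1^{t^*}\norm{Y_t}^2dt\le C\mu^2 .
\end{align}
In particular, $\norm{Y}_\infty\le C\mu$ and $|V(t,1)|\le C\sqrt\epsilon\,\mu$.

\emph{Step 3: comparison with $y$.} For $\chi\in H_0^1(0,1)$ we have $(Y_x,(\chi-I_h\chi)_x)=0$. By \eqref{scheme},
\[
(Y_t,\chi)+(Y_x,\chi_x)-(f(Y),\chi)=(Y_t-f(Y),\chi-I_h\chi).
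\]
Since $\norm{\chi-I_h\chi}\le Ch\norm{\chi_x}$, estimate \eqref{en} shows that $Y$ solves \eqref{eq} with a source of norm at most $Ch\mu$ in $L^2(1,t^*;H^{-1})$.

The difference $z=Y-y$ vanishes at $t=1$. Its boundary value at $x=1$ is $(k,z)+V(t,1)$, and $|f(Y)-f(y)|\le C|z|$. The one-dimensional Poisson kernel of the heat equation has $L^2$ norm $O(t^{-3/4})$. Duhamel's formula therefore gives
\[
\norm{z(t)}\le C(h+\sqrt\epsilon)\mu+C\int_1^t(t-s)^{-3/4}\norm{z(s)}\,ds .
\]
By the singular Gronwall inequality, $\norm{z}\le C(h+\sqrt\epsilon)\mu$ on $[1,t^*]$. For small $\epsilon_0$ and $h_0$, this gives $\norm{Y}<C_1+1$ there, and hence $t^*=T$.

Now \eqref{period} and Step 1 yield
\[
\norm{Y(T)}\le\Big(\tfrac12e^{-\gamma T}+C(h+\sqrt\epsilon)\Big)\norm{Y(0)}\le e^{-\gamma T}\norm{Y(0)},
\]
after decreasing $\epsilon_0$ and $h_0$ if necessary. We have also shown that $\norm{Y(t)}\le C\norm{Y(0)}$ on $[0,T]$. Iterating over periods proves the theorem.
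\end{proof}

\end{document}
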